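# Safe Hierarchical Predictive Control and Planning for Linear Systems with Nested Modes: Completeness up to a Constant Disturbance Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical predictive controllers are usually proved safe under the hypothesis that their first planning problem is feasible. This hypothesis can fail on easy tasks. We extend the scheme of Kögel, Ibrahim, Kallies and Findeisen, which combines a mixed-integer linear planner with a convex tracker, so that the hypothesis can be replaced by one on the task. Consider a controllable linear plant with compact, nested operating modes and sufficiently small, full-dimensional disturbance sets. If any causal controller is safe against $c$ times the actual disturbances, then the new scheme, with a long enough horizon, is feasible and safe for all time. If that controller stays in a goal set from time $\tau$ on, so does the scheme. The constant $c$ is explicit and independent of the obstacles, the horizon and the planning period. The original scheme admits no such constant in general. We also determine the threshold for constants that hold for all planning periods, in the case of one mode, small symmetric disturbances, relative degree one and an arbitrarily small reserve in the state and input constraints. It is the optimal peak-to-peak gain of the plant, and no scheme with a continuous tracker can go below it.

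## 1 Introduction

An autonomous vehicle has to choose a route around obstacles and reject disturbances while following it. The first task is non-convex and the second needs a high sampling rate, so they are commonly assigned to a slow planner and a fast tracker. This raises two questions: is the combination safe, and which solvable tasks does it give up?

Much is known about the first question. Kögel et al. [1] let a mixed-integer linear program (MILP) select a reference and one operating mode, whose tracking accuracy is guaranteed by a convex model predictive controller (MPC). Their main result, Proposition 3, states that both problems remain feasible if the first planning problem is feasible. Collision avoidance follows. Precomputed error bounds are also used in [2], with switching between fast and slow planners in [3] and with libraries of funnels in [4]. Benders et al. [5] prove recursive feasibility of a nonlinear hierarchical MPC. Köhler et al. [6] prove convergence to a target among obstacles, for undisturbed plants and a feasible initial problem. Lai et al. [7] optimize a route together with an error tube under region-dependent disturbance bounds, and show that every feasible solution is safe. These theorems start from a feasible plan. They do not say that a plan exists when the robust control task is solvable.

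Statements of that kind are known for abstraction and fixed-point methods [8–10], which lose only an arbitrarily small margin. Those methods compute a winning set for each obstacle field, and their controllers may take a new discrete decision at every sample. We know of no corresponding result for a hierarchical scheme in which only the disturbance is enlarged, and of no result that identifies the necessary enlargement.

We keep the architecture of [1] and make three contributions.

1. We let the planner chain one-step contracts, so that modes can change within the horizon. The scheme is recursively feasible and safe, and its feasible set contains that of [1] (Theorem 1(a),(b)).
2. For nested modes and small, full-dimensional disturbance sets, initial feasibility follows from the existence of an *arbitrary* causal controller for $c$ times larger disturbances. The constraints, the obstacles and the arrival time are not relaxed (Theorem 1(c),(d)). The required horizon can be exponential in the state dimension. If the controller ends in a set where the tracker can hold the vehicle, the horizon only has to exceed its travel time.
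3. For one mode, small symmetric disturbances, relative degree one and a small constraint reserve, we find the exact threshold for $c$ (Theorem 2).

Several ingredients are borrowed. Contracts and the cyclic horizon come from [1], composition by set inclusion from [4], and mode-indexed invariant sets from [13]. Plans that end in a loop are used in bounded model checking [14], arrival times are minimized in [15], and our tracker uses the target-tube condition of [16]. The simulated run in Lemma 1 is related to control with a guide [17]. The new results are the completeness theorem and the matching lower bound.

Section 2 states the problem, Section 3 develops the scheme and its guarantees, Section 4 gives examples, and Section 5 concludes.

*Notation.* The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and difference. Polytopes are nonempty, convex and compact. A set $\mathbb S$ is symmetric if $\mathbb S=-\mathbb S$, and $h_{\mathbb S}$ is its support function. We write $A_K=A+BK$.

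## 2 Problem Formulation

The vehicle obeys

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $(A,B)$ controllable. Its goal is a polytope $\mathbb G\subset\mathbb R^n$.

*Obstacle avoidance:* Each obstacle $\mathbb O_\ell$ is the interior of a polytope, and obstacles may overlap. Safety at time $k$ means

$$x(k)\in\mathbb X,\qquad u(k)\in\mathbb U,\qquad y(k)\notin\mathbb O:=\mathbb O_1\cup\dots\cup\mathbb O_H.\tag{2}$$

*Operating modes:* We use the model of [1], with bounded sets and with the zero disturbance admissible.

**Assumption 1** (Mode-dependent disturbance bounds). There are polytopes $\mathbb X_i\subseteq\mathbb X$, $\mathbb U_i\subseteq\mathbb U$ and $\mathbb W_i\ni0$, $i=1,\dots,N_w$, such that $w(k)\in\mathbb W_i$ whenever $(x(k),u(k))\in\mathbb X_i\times\mathbb U_i$.

For completeness we also need the modes to be ordered, as speed ranges are.

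**Assumption 2** (Nested modes). The sets $\mathbb X_i$, $\mathbb U_i$ and $\mathbb W_i$ are nondecreasing in $i$. Moreover, $\mathbb X_{N_w}=\mathbb X$, $\mathbb U_{N_w}=\mathbb U$ and $0\in\operatorname{int}\mathbb W_1$.

Let $\mu(x,u)$ be the smallest $i$ with $(x,u)\in\mathbb X_i\times\mathbb U_i$. Under Assumption 2, all that is known about the disturbance is $w\in\mathbb W_{\mu(x,u)}$.

*Comparison controllers:* A controller $\pi$ is any map from state histories to inputs. It may be discontinuous and may depend on the obstacles. A *$c$-run* of $\pi$ is a sequence with $\xi_0=x(0)$ and

$$\bar u_t=\pi(\xi_0,\dots,\xi_t),\qquad \xi_{t+1}\in A\xi_t+B\bar u_t+c\,\mathbb W_{\mu(\xi_t,\bar u_t)},$$

stopped if (2) is violated. We call $\pi$ *$c$-safe before $\tau$* if all its $c$-runs satisfy (2) at all times $t<\tau$. For $\tau=\infty$ we call it *$c$-safe*.

*The planner of [1]:* Planning takes place every $M$ samples and covers $T=NM$ samples. Given are a stabilizing gain $K$ and polytopes with $A_K\tilde{\mathbb Z}_i\oplus\mathbb W_i\subseteq\tilde{\mathbb Z}_i$. At the state $x$, the planner chooses one mode $i$ and a trajectory $r_{t+1}=Ar_t+Bv_t$ whose input is constant on blocks of $M$ samples. It requires $x\in r_0+\tilde{\mathbb Z}_i$ and $r_T\in\mathbb X_i^f$. Its other constraints imply, for $t<T$,

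$$r_t+\tilde{\mathbb Z}_i\subseteq\mathbb X_i,\qquad v_t+K\tilde{\mathbb Z}_i\subseteq\mathbb U_i,\qquad C(r_t+\tilde{\mathbb Z}_i)\cap\mathbb O=\emptyset.\tag{3}$$

From every point of the terminal set $\mathbb X_i^f$, some block satisfying (3) leads back to $\mathbb X_i^f$.

## 3 Hierarchical Planning and Control with Chained Contracts

A *contract* $q=(i_q,\mathbb E_q,\mathbb V_q,\mathbb E_q^+)$ consists of a mode and three polytopes such that

$$\forall e\in\mathbb E_q\ \ \exists\tilde v\in\mathbb V_q:\qquad Ae+B\tilde v+\mathbb W_{i_q}\subseteq\mathbb E_q^+.\tag{4}$$

By convexity it suffices to check the vertices of $\mathbb E_q$. A finite library $\mathcal Q$ of contracts is fixed offline.

A *node* $a=(r,q)$ places a contract at a reference point $r$. Its cross-section is $\mathbb S(a)=r+\mathbb E_q$. There is a *step* $a\to a'$ if, for some $v$,

$$\mathbb S(a)\subseteq\mathbb X_{i_q},\qquad v+\mathbb V_q\subseteq\mathbb U_{i_q},\qquad C\,\mathbb S(a)\cap\mathbb O=\emptyset,\tag{5a}$$

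$$Ar+Bv+\mathbb E_q^+\subseteq\mathbb S(a').\tag{5b}$$

Taking $u=v+\tilde v$, we obtain from (4) and (5a) that

$$\forall x\in\mathbb S(a)\ \ \exists u\in\mathbb U_{i_q}:\qquad Ax+Bu+\mathbb W_{i_q}\subseteq Ar+Bv+\mathbb E_q^+.\tag{6}$$

If $a\to a$, we call $\mathbb S(a)$ a *holding set*. One example is an invariant error set around an admissible steady state. Another is any obstacle-free polytope $\mathbb H\subseteq\mathbb X_i$ that is robustly control invariant in mode $i$, once $(i,\mathbb H,\mathbb U_i,\mathbb H)$ is added to the library.

### 3.1 Upper layer: planning a chain of contracts

Let $\mathbb F$ be a closed set of nodes such that, from each of them, some $M$ steps lead back to $\mathbb F$. The empty set is allowed. A *plan* for the state $x$ is a chain

$$a_0\to a_1\to\dots\to a_T,\qquad x\in\mathbb S(a_0),$$

that either ends in $\mathbb F$ or closes a loop, meaning $a_T=a_s$ for some $s<T$. We write $\mathbb S_t=\mathbb S(a_t)$.

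Every plan may be assigned the *arrival time* $\tau=\infty$. It may be assigned a finite $\tau$ if it closes a loop at some $s\ge\tau$ and $\mathbb S_t\subseteq\mathbb G$ for $\tau\le t<T$. The planning problem $\mathcal P(x)$ minimizes $\tau$ and breaks ties by any convex piecewise linear cost, for example that of [1]. It is solved at the times $k=k_pM$.

**Proposition 1** (Recursive feasibility of the planner). If a plan has arrival time $\tau$, then every $x'\in\mathbb S_M$ has a plan with arrival time $\max\{\tau-M,0\}$.

*Proof.* If the plan closes a loop at $s$, continue it periodically by $a_{t+T-s}=a_t$ for $t\ge s$. The chain $a'_t=a_{t+M}$ satisfies $a'_T=a'_s$, and its cross-sections lie in $\mathbb G$ for $t\ge\tau-M$. Otherwise $\tau=\infty$ and $a_T\in\mathbb F$. In that case, append $M$ steps that return to $\mathbb F$ and delete the first $M$ nodes. ∎

### 3.2 Lower layer: convex tracking with a cyclic horizon

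The planner transmits the references $r_t$, modes $i_t$ and cross-sections $\mathbb S_t$ for $t\le M$. At time $k=k_pM+j$, $0\le j<M$, the tracker solves

$$\begin{aligned}\min\ &\sum_{t=j}^{M-1}\|z_{t+1}-r_{t+1}\|_Q^2+\|u_t\|_R^2\\ \text{s.t. }&z_j=x(k),\quad z_{t+1}=Az_t+Bu_t,\quad u_t\in\mathbb U_{i_t},\quad z_{t+1}\in\mathbb S_{t+1}\ominus\mathbb W_{i_t},\end{aligned}\tag{7}$$

with $Q,R\succ0$, and applies $u(k)=u_j$. This is a convex quadratic program in which the obstacles do not appear.

**Proposition 2** (Constraint satisfaction). Let Assumption 1 hold and let $x(k)\in\mathbb S_j$. Then (7) is feasible, (2) holds at time $k$, and $x(k+1)\in\mathbb S_{j+1}$.

*Proof.* If $z_t\in\mathbb S_t$, then (6) and (5b) give $u_t\in\mathbb U_{i_t}$ with $z_{t+1}\in\mathbb S_{t+1}\ominus\mathbb W_{i_t}\subseteq\mathbb S_{t+1}$. Feasibility follows by induction. By (5a) and (7), we have $(x(k),u(k))\in\mathbb X_{i_j}\times\mathbb U_{i_j}$ and $y(k)\notin\mathbb O$. Hence $w(k)\in\mathbb W_{i_j}$, and $x(k+1)=z_{j+1}+w(k)\in\mathbb S_{j+1}$. ∎

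### 3.3 Safety and completeness of the overall scheme

The library has to cover the mode changes that the plant can make. Write $j\rightsquigarrow i$ if there are $(x,u)$ with $\mu(x,u)=j$ and $u'\in\mathbb U_j$ with $Ax+Bu'\in\mathbb X_i$. For the start of a plan, set $0\rightsquigarrow i$ for all $i\ge1$, and $\mathbb Z_0=\{0\}$.

**Assumption 3** (Switching contracts). There are polytopes $\mathbb Z_1,\dots,\mathbb Z_{N_w}$ and numbers $\delta>0$ and $\theta_{ji}\in[0,1]$ such that, whenever $j\rightsquigarrow i$, the library contains the contract

$$q_{ji}=(i,\ \mathbb Z_j,\ \theta_{ji}\mathbb U_i,\ \mathbb Z_i\ominus\delta\mathbb W_1).$$

Such contracts exist if $0\in\operatorname{int}\mathbb U_1$ and the disturbances are small. Indeed, take $K$ with $A_K^n=0$, $\theta_{ji}=1$ and $\mathbb Z_i=(1+\delta)\bigoplus_{k<n}A_K^k\mathbb W_{N_w}$. Proposition 3 below gives a tighter choice.

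The *factor* of the library is the smallest $c$ such that

$$\mathbb Z_i\oplus(-A)\mathbb Z_j\oplus(-\theta_{ji}B)\mathbb U_i\subseteq c\,\mathbb W_i\qquad\text{whenever }j\rightsquigarrow i.\tag{8}$$

It is finite by Assumption 2. Partition $\mathbb X$ into $\nu$ sets, in each of which all differences of points lie in $\delta\mathbb W_1$, and put $T_0=\nu N_w(N_w+1)$. Neither $c$ nor $T_0$ depends on $\mathbb O$, $\mathbb G$, $x(0)$, $N$ or $M$.

**Theorem 1** (Recursive feasibility, safety and completeness). Let Assumption 1 hold.

**(a)** If $\mathcal P(x(0))$ is feasible, then both layers remain feasible and (2) holds for all $k$. If the optimal arrival time of $\mathcal P(x(0))$ is $\tau<\infty$, then $x(k)\in\mathbb G$ for all $k\ge\tau$.

**(b)** Let $\mathcal Q$ contain the contracts $\tilde q_i=(i,\tilde{\mathbb Z}_i,K\tilde{\mathbb Z}_i,\tilde{\mathbb Z}_i)$. Then $\mathbb F$ can be chosen so that $\mathcal P(x)$ is feasible whenever the planner of [1] is feasible at $x$ with the same $N$ and $M$.

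Now let Assumptions 2 and 3 hold as well, and let $c$ be given by (8).

**(c)** If some controller is $c$-safe, then $\mathcal P(x(0))$ is feasible for $T\ge T_0$. If its $c$-runs also lie in $\mathbb G$ from time $\tau$ on, then the optimal arrival time is at most $\tau$ for $T\ge\tau+T_0$.

**(d)** Suppose that some controller is $c$-safe before $\tau<\infty$, and that all its $c$-runs lie in one holding set $\mathbb H$ at time $\tau$. Then $\mathcal P(x(0))$ is feasible for $T>\tau$. If $\mathbb H\subseteq\mathbb G$, the optimal arrival time is at most $\tau$.

The difficulty in (c) and (d) is that the controller may saturate its input, and may choose different routes and modes for arbitrarily close states. Its runs cannot be averaged, and its undisturbed run may leave no input for feedback. We therefore simulate the controller and choose its disturbances ourselves. The three terms in (8) pay for the cross-section, for selecting a mode valid on all of it, and for freeing part of the input.

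**Lemma 1** (Extracting a single tube). Let Assumptions 1–3 hold and let $\pi$ be $c$-safe before $\tau\le\infty$. There are modes $i_t$ and a trajectory $r_{t+1}=Ar_t+Bv_t$, with $r_0=x(0)$ and $i_{-1}=0$, such that:

1. for $t<\tau$, we have $i_{t-1}\rightsquigarrow i_t$, and the node $a_t=(r_t,q_{i_{t-1}i_t})$ satisfies (5a) with $v_t$;
2. for finite $t\le\tau$, every point of $\mathbb S_t=r_t+\mathbb Z_{i_{t-1}}$ is the state at time $t$ of a $c$-run.

*Proof.* We also construct points $\xi_t\in\mathbb S_t$. The induction hypothesis is that $(\xi_0,\dots,\xi_{t-1},\xi)$ is the beginning of a $c$-run for *every* $\xi\in\mathbb S_t$. It holds for $\mathbb S_0=\{x(0)\}$.

Let it hold at $t<\tau$, and put $j=i_{t-1}$. Safety of $\pi$ gives $\mathbb S_t\subseteq\mathbb X$ and $C\mathbb S_t\cap\mathbb O=\emptyset$. Choose $\xi_t\in\mathbb S_t$ to maximize $\min\{l:\xi_t\in\mathbb X_l\}$, and set

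$$\bar u_t=\pi(\xi_0,\dots,\xi_t),\qquad i=i_t=\mu(\xi_t,\bar u_t).$$

Since the state sets are nested, this choice gives $\mathbb S_t\subseteq\mathbb X_i$.

Next we check $j\rightsquigarrow i$. For $t=0$ this holds by definition. For $t\ge1$, apply (6) to $a_{t-1}$ and $\xi_{t-1}$. It gives $u'\in\mathbb U_j$ with $A\xi_{t-1}+Bu'\in\mathbb S_t\subseteq\mathbb X_i$. Together with $\mu(\xi_{t-1},\bar u_{t-1})=j$, this proves $j\rightsquigarrow i$.

Put $v_t=(1-\theta_{ji})\bar u_t$. As $\bar u_t\in\mathbb U_i$, convexity gives $v_t+\theta_{ji}\mathbb U_i\subseteq\mathbb U_i$. Thus (5a) holds.

Finally, for every $e\in\mathbb Z_i$, condition (8) yields

$$(r_{t+1}+e)-A\xi_t-B\bar u_t=e-A(\xi_t-r_t)-\theta_{ji}B\bar u_t\in c\,\mathbb W_i.$$

This is the induction hypothesis at $t+1$. ∎

*Proof of Theorem 1.* (a) Each plan starts with the current state in $\mathbb S_0$. Proposition 2 gives feasibility and safety for $M$ samples and brings the state into $\mathbb S_M$. Proposition 1 then provides the next plan. By induction, the optimal arrival time at $k_pM$ is at most $\max\{\tau-k_pM,0\}$. For $k=k_pM+j\ge\tau$ it is therefore at most $j$, so $x(k)\in\mathbb S_j\subseteq\mathbb G$.

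(b) By (3), each sample of a plan of [1] is a step $(r_t,\tilde q_i)\to(r_{t+1},\tilde q_i)$. Hence $M$ steps lead from any node of $\bigcup_i\mathbb X_i^f\times\{\tilde q_i\}$ back to this set. The step relation is compact, so the closure has the same property. Take it as $\mathbb F$.

(c) Apply Lemma 1 on the infinite horizon. For the first claim put $\tau=0$. At most $N_w(N_w+1)$ contracts occur, and the references that share a contract lie in one translate of $\mathbb X$. Among the times $\tau,\dots,\tau+T_0$ there are therefore $s<t$ with the same contract and $r_t-r_s\in\delta\mathbb W_1$. With $j=i_{t-1}=i_{s-1}$,

$$Ar_{t-1}+Bv_{t-1}+(\mathbb Z_j\ominus\delta\mathbb W_1)\subseteq r_s+\mathbb Z_j.$$

Thus $a_0\to\dots\to a_{t-1}\to a_s$. Repeating this loop gives a plan of any length $T\ge t$, with $a_T=a_{T-(t-s)}$ and $T-(t-s)\ge\tau$. If all $c$-runs lie in $\mathbb G$ from time $\tau$ on, so do the cross-sections, by part 2 of the lemma.

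(d) Let $\mathbb H=\mathbb S(a)$ with $a\to a$. Lemma 1 gives $\mathbb S_\tau\subseteq\mathbb H$. Hence $a_0\to\dots\to a_{\tau-1}\to a\to\dots\to a$ is a plan that closes a loop at $T-1\ge\tau$. ∎

The factor can be bounded in terms of how much the disturbance bound can drop in one sample.

**Proposition 3** (An explicit factor). Let Assumptions 1 and 2 hold with $\mathbb W_i=\omega_i\mathbb W$ and $\mathbb U_i=\upsilon_i\mathbb U$, where $\mathbb W$ and $\mathbb U$ are symmetric and full-dimensional and $\omega_i,\upsilon_i>0$. Use the norms with these unit balls. Let $\rho\ge1$ satisfy $\omega_j\le\rho\omega_i$ whenever $j\rightsquigarrow i$ and $j\ge1$. Choose $K$ with $A_K^n=0$ and put

$$\zeta=(1+\delta)\sum_{k=0}^{n-1}\rho^k\|A_K^k\|.$$

If $\rho\zeta\|K\|\omega_i\le\upsilon_i$ for all $i$, there is a library satisfying Assumption 3 with

$$c\le\zeta\,\bigl(1+\rho\|A\|+\rho\|B\|\|K\|\bigr).$$

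*Proof.* Let $\bar{\mathbb Z}=(1+\delta)\bigoplus_{k<n}(\rho A_K)^k\mathbb W$. Then $\rho A_K\bar{\mathbb Z}\oplus(1+\delta)\mathbb W=\bar{\mathbb Z}\subseteq\zeta\mathbb W$. Put $\mathbb Z_i=\omega_i\bar{\mathbb Z}$ and $\theta_{ji}=\rho\zeta\|K\|\omega_i/\upsilon_i$. If $j\rightsquigarrow i$, then $\mathbb Z_j\subseteq\rho\omega_i\bar{\mathbb Z}$, so (4) holds for $q_{ji}$ with $\tilde v=Ke$. The three sets in (8) lie in $\mathbb W_i$ scaled by $\zeta$, $\rho\zeta\|A\|$ and $\rho\zeta\|B\|\|K\|$, respectively. ∎

For fixed $\rho$, this bound is independent of the number of modes and of the ratio $\omega_{N_w}/\omega_1$.

### 3.4 The best possible factor

We now ask how small the factor can be for any scheme of this kind.

**Assumption 4** (One mode with symmetric disturbances). There is one mode $(\mathbb X,\mathbb U,\varepsilon\mathbb W)$ with $\varepsilon>0$. The polytopes $\mathbb X$, $\mathbb U$ and $\mathbb W$ contain the origin in their interiors, and $\mathbb W$ is symmetric. The matrix $C$ has full row rank, and $CB\ne0$.

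Let $\gamma^\star$ be the infimum of all $\gamma$ for which a compact, convex, symmetric set $\mathbb Z$ satisfies

$$C\mathbb Z\subseteq\gamma\,C\mathbb W,\qquad \forall e\in\mathbb Z\ \exists v\in\mathbb R^m:\ Ae+Bv+\mathbb W\subseteq\mathbb Z.\tag{9}$$

This is the invariant-set description of the optimal peak-to-peak gain from $w$ to $y$ under nonlinear state feedback [11, 12]. We use only the definition. Such a set contains a translate of $\mathbb W$, and hence contains $\mathbb W$ by symmetry and convexity. Thus $\gamma^\star\ge1$.

Fix $K$ with $A_K^n=0$. The set $\bigoplus_{k<n}A_K^k\mathbb W$ shows that $\gamma^\star<\infty$. Put $\kappa=\sum_{k=1}^{n-1}\|A_K^k\|$, in the norm with unit ball $\mathbb W$.

A $c$-safe controller has *reserve* $\eta\in(0,1)$ if its $c$-runs keep the state in $(1-\eta)\mathbb X$ and the input in $(1-\eta)\mathbb U$.

An *unbranched tube* of length $L$ consists of sets $\mathbb S_0,\dots,\mathbb S_L\subseteq\mathbb X$ with $x(0)\in\mathbb S_0$ and two properties:

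- for $t<L$, each $x\in\mathbb S_t$ has an input $u\in\mathbb U$ with $Ax+Bu+\mathbb W_{\mu(x,u)}\subseteq\mathbb S_{t+1}$;
- each $C\mathbb S_t$ lies in a connected subset of $\mathbb R^p\setminus\mathbb O$.

A plan of [1] or of Section 3.1 extends to unbranched tubes of every length. More generally, consider any safe scheme with planning period $M$. Its reachable sets form an unbranched tube of length $M$ if its lower layer keeps $y(1),\dots,y(M)$ in convex obstacle-free sets chosen at time $0$. The same holds if its inputs up to time $M-1$ depend continuously on the measured states. In that case the reachable sets are continuous images of the set of admissible disturbance sequences. This set is path connected, since the entries can be shrunk to zero, starting with the last.

**Theorem 2** (Sharp threshold). Let Assumption 4 hold and fix $\eta\in(0,1)$.

**(a)** Let $c>\gamma^\star$. For every sufficiently small $\varepsilon$ there are a library of two contracts and a number $T_0$ with the following property. For all obstacles, all $x(0)$ and all $M$, if some controller is $c$-safe with reserve $\eta$, then $\mathcal P(x(0))$ is feasible for $T\ge T_0$.

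**(b)** Let $0<c<\gamma^\star$ and $x(0)=0$. For every sufficiently small $\varepsilon$ there are obstacles for which some controller is $c$-safe with reserve $\eta$, but no unbranched tube is longer than

$$M_0=\frac{2\kappa\beta}{\gamma^\star-c}.$$

Here $\beta=\gamma^\star$ if $C$ is invertible. Otherwise $\beta$ is the smallest number with $\mathbb X\oplus(-\mathbb X)\subseteq2\beta\varepsilon\mathbb W$.

In case (b), our planner is infeasible for every library, every $N$ and every $M$. Moreover, no scheme of the more general kinds above is safe when $M>M_0$. For invertible $C$, their worst-case factor is therefore at least $\gamma^\star(1-2\kappa/M)$. For other $C$, the bound $M_0$ grows like $1/\varepsilon$.

The lower bound uses a controller that sorts its runs into disjoint cells.

**Lemma 2** (Sorting feedback). Let Assumption 4 hold and let $0<c<c'$. There are a lattice $\Lambda\subset\mathbb R^p$ and a bounded map $\varphi:\mathbb R^n\to\mathbb R^m$ with the following properties. The cells $\lambda+c'C\mathbb W$, $\lambda\in\Lambda$, are pairwise disjoint. For every $x$, the set $C(A_Kx+B\varphi(x)+c\mathbb W)$ lies in one cell.

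*Proof.* Choose $b$ with $CBb\neq0$, and output coordinates in which $CBb$ is the first unit vector. Choose $\alpha>0$ and an integer $J\ge2$ with

$$[-\alpha,\alpha]^p\subseteq(c'-c)C\mathbb W,\qquad c'C\mathbb W\subset(-\alpha J/2,\alpha J/2)^p.$$

Define

$$\Lambda=\Bigl\{\alpha(Jk_1,k_2,\dots,k_p):\ k_l\text{ integers},\ \ k_1\equiv\sum_{l=2}^pJ^{l-2}k_l \pmod{J^{p-1}}\Bigr\}.$$

Suppose that an element of $\Lambda$ has maximum norm below $\alpha J$. Then $k_1=0$ and all $|k_l|<J$, and the congruence gives $k_2=0,\ k_3=0,\dots$ in turn. Hence the cells are disjoint.

Given $y=CA_Kx$, choose $k_l$ with $|y_l-\alpha k_l|\le\alpha$ for $l\ge2$. Then choose $k_1$ in the required residue class with $|\alpha Jk_1-y_1|\le\alpha J^p$. The map $\varphi(x)=(\alpha Jk_1-y_1)b$ is bounded. The point $C(A_Kx+B\varphi(x))$ differs from the chosen lattice point by an element of $(c'-c)C\mathbb W$, which proves the claim. ∎

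*Proof of Theorem 2.* (a) Let $\mathbb Z'$ satisfy (9) with some $\gamma<c$, and write $c/\gamma=1+2\delta$. Put $\mathbb Z''=(1+2\delta)\mathbb Z'$. The compact convex set $\mathbb Z''\ominus\delta\mathbb W$ lies in the interior of $\mathbb Z''$, so there is a polytope $\mathbb Z$ with

$$(1+\delta)\mathbb W\subseteq\mathbb Z''\ominus\delta\mathbb W\subseteq\mathbb Z\subseteq\mathbb Z''.$$

In particular, $C\mathbb Z\subseteq cC\mathbb W$. Each vertex $e$ of $\mathbb Z$ has an input $v$ with $Ae+Bv+(1+2\delta)\mathbb W\subseteq\mathbb Z''$, and therefore with $Ae+Bv+(1+\delta)\mathbb W\subseteq\mathbb Z$. Let $\mathbb V$ be the convex hull of these inputs. Then

$$q_0=\bigl(1,\{0\},\{0\},\varepsilon(\mathbb Z\ominus\delta\mathbb W)\bigr),\qquad q_1=\bigl(1,\varepsilon\mathbb Z,\varepsilon\mathbb V,\varepsilon(\mathbb Z\ominus\delta\mathbb W)\bigr)$$

are contracts. Let $\varepsilon$ be so small that $\varepsilon\mathbb Z\subseteq\eta\mathbb X$ and $\varepsilon\mathbb V\subseteq\eta\mathbb U$.

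Let $(r_t,v_t)$ be the undisturbed run of the controller. Attach $q_0$ at $t=0$ and $q_1$ afterwards. The reserve gives the two inclusions in (5a). We have $Cr_0\notin\mathbb O$. For $t\ge1$, every point of $r_t+c\varepsilon\mathbb W$ lies on a $c$-run, so $C(r_t+\varepsilon\mathbb Z)$ avoids $\mathbb O$. We obtain an infinite chain with slack $\delta\varepsilon\mathbb W$ in (5b). The pigeonhole argument of Theorem 1(c) closes it into a loop, with $T_0=2\nu$.

(b) The proof has three parts. Put $c'=(c+\gamma^\star)/2$.

*1) The obstacles.* Use the feedback $u=Kx+\varepsilon\varphi(x/\varepsilon)$ from Lemma 2. Since $A_K$ is nilpotent and $\varphi$ is bounded, $x/\varepsilon$ and $u/\varepsilon$ are bounded along all $c$-runs, uniformly in $\varepsilon$. For small $\varepsilon$ the reserve is therefore kept. All outputs lie in finitely many of the cells $\varepsilon(\lambda+c'C\mathbb W)$.

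Take an open box containing these cells and $C\mathbb X$, and let $\mathbb O$ be the box with these cells removed. A point of the box lies in $\mathbb O$ exactly if it strictly violates one facet inequality of each cell. Hence $\mathbb O$ is a finite union of interiors of polytopes. The feedback is $c$-safe for these obstacles.

*2) Symmetrizing a tube.* Consider an unbranched tube of length $L\ge1$. The cells are connected components of $\mathbb R^p\setminus\mathbb O$, so each $C\mathbb S_t$ lies in one cell. Replace each $\mathbb S_t$ by its closed convex hull. The tube properties persist, because $\mathbb X$, $\mathbb U$ and the cells are compact and convex. Put

$$\mathbb D_t=\tfrac1{2\varepsilon}\bigl(\mathbb S_t\oplus(-\mathbb S_t)\bigr).$$

These sets are symmetric and satisfy $C\mathbb D_t\subseteq c'C\mathbb W$ and $\mathbb D_t\subseteq\beta\mathbb W$.

Let $t<L$ and $d=(x-x')/(2\varepsilon)$ with $x,x'\in\mathbb S_t$. Let $u,u'$ be the tube inputs for $x,x'$, and put $v=(u-u')/(2\varepsilon)$. For all $w\in\mathbb W$,

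$$Ad+Bv+w=\frac{(Ax+Bu+\varepsilon w)-(Ax'+Bu'-\varepsilon w)}{2\varepsilon}\in\mathbb D_{t+1}.\tag{10}$$

*3) Averaging the tube into an invariant set.* Define

$$\mathbb Z=\frac1L\Bigl(\bigoplus_{t=1}^{L-1}\mathbb D_t\ \oplus\ \bigoplus_{k=0}^{n-1}A_K^k\mathbb D_L\Bigr).$$

Write $e\in\mathbb Z$ as $e=\frac1L\bigl(\sum_{t=0}^{L-1}d_t+\sum_{k=0}^{n-1}A_K^kf_k\bigr)$, where $d_0=0$, $d_t\in\mathbb D_t$ and $f_k\in\mathbb D_L$. Let $v_t$ be the input that (10) gives for $d_t$, and put $v=\frac1L\bigl(\sum_tv_t+K\sum_kA_K^kf_k\bigr)$. Since $A_K^n=0$, every $w\in\mathbb W$ satisfies

$$Ae+Bv+w=\frac1L\Bigl(\sum_{t=0}^{L-1}(Ad_t+Bv_t+w)+\sum_{k=1}^{n-1}A_K^kf_{k-1}\Bigr)\in\mathbb Z.$$

Moreover, $C\mathbb Z\subseteq(c'+\kappa\beta/L)\,C\mathbb W$. By (9), $\gamma^\star\le c'+\kappa\beta/L$, that is, $L\le M_0$. ∎

### 3.5 MILP form of the planning problem

*Selection of contracts:* Introduce binaries $d_{t,q}$ with $\sum_qd_{t,q}=1$. For a polytope $\mathbb E$, the inclusion $r+\mathbb E\subseteq\{x:f^\top x\le g\}$ is the linear inequality $f^\top r+h_{\mathbb E}(f)\le g$. All inclusions in (5), the initial condition and the goal condition are finite systems of such inequalities. The variables are bounded, so big-M terms activate these systems exactly.

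*Obstacle avoidance:* Let $\mathcal N_\ell$ collect the facet normals of $\overline{\mathbb O}_\ell\oplus(-C)\mathbb E_q$ over all $q$. The node $a_t$ avoids $\mathbb O_\ell$ exactly if, for some $f\in\mathcal N_\ell$,

$$f^\top Cr_t\ \ge\ h_{\mathbb O_\ell}(f)+\sum_qd_{t,q}\,h_{\mathbb E_q}(-C^\top f).$$

This takes one binary for each normal.

*End of the plan:* A further $O(T)$ binaries select $s$ and $\tau$. If $\mathbb F$ is a finite union of polytopes, each piece takes one more.

Apart from these pieces, the MILP has $O\bigl(T(|\mathcal Q|+\sum_\ell|\mathcal N_\ell|)\bigr)$ binaries. The comparison controller appears only in the proofs and is never computed.

## 4 Examples

*Braking into a narrow gap.* Consider $x^+=x/4+u+w$ and $y=x$, with

$$\mathbb X_i=[-4^i,4^i],\qquad \mathbb U_i=[-1,1],\qquad \mathbb W_i=\varepsilon4^i[-1,1],\qquad x(0)=3\cdot4^{N_w-1}.$$

Take any $\bar c\ge10$ and any $\varepsilon>0$ with $\bar c\varepsilon4^{N_w}\le1/4$. Put $g=4\bar c\varepsilon\le1/4$, $\mathbb O=(-2,-g)\cup(g,2)$ and $\mathbb G=[-g,g]$. The contract $(1,\mathbb G,\mathbb U,\mathbb G)$ makes $\mathbb G$ a holding set.

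A controller can aim at $3\cdot4^{N_w-1-t}$ at the times $t<N_w$ and at $0$ afterwards. It is $\bar c$-safe and is in $\mathbb G$ at time $N_w$. For $j\ge3$, $|x|>4^{j-1}$ implies $|x/4+u|>4^{j-3}$, so we may take $\rho=16$. Proposition 3 with $K=-1/4$ and $\delta=1/9$ gives $c\le10$. By Theorem 1(d), our scheme is safe and arrives by time $N_w$ whenever $NM>N_w$.

A plan of [1] must use mode $N_w$, and it extends to an infinite trajectory satisfying (3). Stability of $A_K$ gives $0\in\tilde{\mathbb Z}_{N_w}$, so $|v_t|\le1$ and eventually $|r_t|<2$. The cross-section then lies in $[-g,g]$ and contains a translate of $\mathbb W_{N_w}$. This requires $\bar c\ge4^{N_w-1}$, even for $M=1$.

Now let $N_w=1$ and $M\ge2$. The same argument gives $\tilde{\mathbb Z}_1\subseteq[-2g,2g]$, so $|r_0-3|\le2g$. Then $|r_1|,|r_2|<2$, and hence $|r_1|,|r_2|\le g$. The constant input gives $r_1-r_0=4(r_2-r_1)$, so $3-3g\le8g$. This contradicts $g\le1/4$. Thus the planner of [1] is infeasible for every horizon, gain and terminal set, however large $\bar c$ is.

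*A point-mass vehicle.* With position $y$, velocity $v$ and sampling time $h$, let

$$y^+=y+hv+\tfrac{h^2}2u+w_1,\qquad v^+=v+hu+w_2,\qquad \mathbb W=[-a,a]\times[-b,b].$$

Put $\sigma=y+hv/2$ and $d=a+hb/2$, and use $s=y+hv+h^2u/2$ as the input. Then

$$y^+=s+w_1,\qquad \sigma^+=2s-\sigma+w_1+hw_2/2.$$

The feedback $s=\sigma/2$ keeps $\{|\sigma|\le d,\ |y|\le a+d/2\}$ invariant. Conversely, (9) forces $|s|\le(\gamma-1)a$. The disturbance can then achieve $|\sigma^+|\ge|\sigma|+d-2(\gamma-1)a$, so compactness requires $2(\gamma-1)a\ge d$. The threshold in Theorem 2 is therefore

$$\gamma^\star=\frac32+\frac{hb}{4a}.$$

*The factor must grow with $\rho$.* Consider $x_1^+=u+w_1$, $x_2^+=x_1+w_2$ and $C=I$. Let $\mathbb X_1=[-4,4]^2$, $\mathbb X_2=[-6,6]^2$, $\mathbb U_i=[-1,1]$, $\mathbb W_1=\varepsilon[-1,1]^2$, $\mathbb W_2=\rho\mathbb W_1$ and $x(0)=(3,5)$. Fix $0<c<c'<\rho$ and let $\varepsilon$ be small.

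Apply $u(0)=0$ and then the scaled feedback of Lemma 2 with $K=0$. The state $x(1)$ is close to $(0,3)$, and mode 1 is active from then on. All later states lie in finitely many disjoint squares of side $2c'\varepsilon$ near the origin. Let $\mathbb O$ be $(-7,7)\times(-2,2)$ with these squares removed. The controller is $c$-safe.

In any tube, however, $\mathbb S_2$ contains two points with second coordinates $u(0)\pm\rho\varepsilon\in(-2,2)$. They cannot lie in one square. Hence no unbranched tube of length two exists, and no factor below $\rho$ is possible for $M\ge2$.

## 5 Conclusions and outlook

Chaining one-step contracts preserves the MILP planner, the convex tracker and the guarantees of [1]. For nested modes and small, full-dimensional disturbance sets, it also makes the scheme complete up to a constant factor, provided the horizon is long enough. In the setting of Theorem 2, the threshold for this factor is the optimal peak-to-peak gain.

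We have not determined the optimal factor for several modes or without a reserve. The horizon bound in Theorem 1(c) is a covering number, so Theorem 1(d) is the version suited to computation. Non-nested modes, nonlinear dynamics and a numerical evaluation remain for future work.
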